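\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Alg}{Algorithm}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}\newcommand{\bs}{\mathbf s}\newcommand{\bo}{\mathbf 0}
\newcommand{\blam}{\boldsymbol\lambda}\newcommand{\bmu}{\boldsymbol\mu}
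\newcommand{\bnu}{\boldsymbol\nu}\newcommand{\Lg}{\mathbf L_{\mathbf g}}

\title{A Primal-Dual Parallel Method on Infeasible Nonlinear Convex Programs: Convergence with and without a Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the primal-dual parallel method of Yu and Neely (2017) computes when its constraints cannot be satisfied. That method ties its proximal parameter to its virtual queues. On an infeasible program both can grow linearly, and the usual $O(1/t)$ error bound degenerates to a constant. We prove that, over a compact domain, the output of the unmodified method always approaches the minimizers of the objective among the points of least constraint violation. No Lagrange multiplier is needed. The speed depends on which constraints are in conflict. If the smooth parts of the constraints are linear, the objective excess is $O(1/t)$. The unaveraged iterates then also approach the solution set, with excess violation $O(1/\sqrt t)$, even when the non-smooth parts are nonlinear. If a curved smooth constraint takes part in the conflict, the unaveraged iterates again approach the solution set, and they converge to a single point for semialgebraic data. In this case, however, the output can converge more slowly than any prescribed rate, already with three variables and one constraint. One restart restores a polynomial rate.
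\end{abstract}

\noindent\textbf{Key words.} infeasible convex programs, composite convex programs, virtual queues, least constraint violation, last-iterate convergence

\noindent\textbf{AMS subject classifications.} 90C25, 90C30

\section{Introduction}

A convex program is infeasible if no point of its domain satisfies all of its constraints. This is often not known when a solver is started. Consider the possibly infeasible program
\begin{equation}\label{eq:program}
\min_{\bx\in\cX}\ F(\bx)=f(\bx)+\tilde f(\bx)\quad\text{s.t.}\quad G_k(\bx)=g_k(\bx)+\tilde g_k(\bx)\le 0,\quad k=1,\dots,m.
\end{equation}
Write $\bG=[G_1,\dots,G_m]\T$ and $\mathbf g=[g_1,\dots,g_m]\T$. Norms are Euclidean. Inequalities, maxima, absolute values and positive parts $[\cdot]_+$ of vectors are componentwise.

\begin{Assumption}[Standing Assumptions]\label{as:basic}~
\begin{itemize}
\item $\cX\subseteq\mathbb R^n$ is nonempty, compact and convex, with diameter at most $R$.
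\item $f$ is convex with an $L_f$-Lipschitz gradient on $\mathbb R^n$. Each $g_k$ is convex with an $L_{g_k}$-Lipschitz gradient on $\cX$. Put $\Lg=[L_{g_1},\dots,L_{g_m}]\T$.
\item $\tilde f$ and each $\tilde g_k$ are convex and continuous on $\cX$.
\item On $\cX$, the map $\bG$ is Lipschitz with modulus $\beta>0$, $\|\bG\|\le C$, and $\max F-\min F\le\Omega$.
\end{itemize}
\end{Assumption}

Let $\bv$ be the point of least norm in the closed convex set $\{\bw:\bw\ge\bG(\bx)\text{ for some }\bx\in\cX\}$. The \emph{closest feasible program} is
\begin{equation}\label{eq:closest}
\min_{\bx\in\cX}\ F(\bx)\quad\text{s.t.}\quad \bH(\bx):=\bG(\bx)-\bv\le\bo .
\end{equation}
Its feasible points are the minimizers of $\|[\bG(\bx)]_+\|$ over $\cX$, and it coincides with \eqref{eq:program} when \eqref{eq:program} is feasible. Let $F^*$ be its optimal value, $\cX^*$ its solution set, and $\rho(\bx)$ the distance from $\bx$ to $\cX^*$. A \emph{multiplier} of \eqref{eq:closest} is a vector $\bnu\ge\bo$ such that $F+\bnu\T\bH\ge F^*$ on $\cX$. If $\bv\ne\bo$, then \eqref{eq:closest} violates Slater's condition, and a multiplier need not exist.

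This paper shows that the method of \cite{YN}, run on \eqref{eq:program}, always solves \eqref{eq:closest}, and identifies when a rate can be guaranteed.

\subsection{Example Problems}

The question arises in the experiments of \cite{YN}, which minimize a portfolio variance subject to $\sum_i x_i\ge1$ and a norm constraint. The second experiment imposes $\|\bx\|_1\le b$ with $b=3/n$ and $n=500$. Since $\|\bx\|_1\ge\sum_i x_i$, this program is infeasible as printed. The first experiment imposes $\|\bx\|^2\le b$, and becomes infeasible when $b$ is lowered below $1/n$. These two examples belong to different regimes. Section~\ref{sec:portfolio} finds the limit of the method in each.

\subsection{The Primal-Dual Parallel Method}

The following method of Yu and Neely \cite{YN} linearizes their earlier method \cite{YNsiopt}. Its primal step splits into scalar problems when $\cX$ is a box and $\tilde f$ and the $\tilde g_k$ are separable. The analysis below does not use separability.

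\begin{Alg}[Algorithm 3 in \cite{YN}]\label{alg}
Choose $\bx_{-1}\in\cX$ and set $\bQ_0=[-\bG(\bx_{-1})]_+$. For $t=0,1,\dots$, compute
\begin{align*}
\blam_t&=\bQ_t+\bG(\bx_{t-1}),\\
\bx_t&=\argmin_{\bx\in\cX}\Big\{\nabla f(\bx_{t-1})\T\bx+\tilde f(\bx)+\sum_{k=1}^m\lambda_{t,k}\big[\nabla g_k(\bx_{t-1})\T\bx+\tilde g_k(\bx)\big]+\alpha_t\|\bx-\bx_{t-1}\|^2\Big\},\\
\bQ_{t+1}&=\max\{-\bG(\bx_t),\ \bQ_t+\bG(\bx_t)\}.
\end{align*}
The output after $t$ iterations is $\bar\bx_t=\frac1t\sum_{\tau=0}^{t-1}\bx_\tau$.
\end{Alg}

Two parameter rules are given in \cite{YN}:
\begin{align}
\alpha_t&=\alpha>\tfrac12(\beta^2+L_f)&&\text{for linear $\mathbf g$, with $\Lg=\bo$;}\label{eq:constant}\\
\alpha_t&=\tfrac12\Big(\beta^2+L_f+\max_{0\le\tau\le t}\blam_\tau\T\Lg\Big)&&\text{for general $\mathbf g$.}\label{eq:increasing}
\end{align}
Under \eqref{eq:constant} the constraints can still be nonlinear through the $\tilde g_k$. If \eqref{eq:program} is feasible and has a Lagrange multiplier, \cite{YN} proves that $\alpha_t$ stays bounded and that $\bar\bx_t$ has error $O(1/t)$. The analyses of related single-loop methods for nonlinear constraints \cite{BDL,HA,Xu} also assume a saddle point.

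\subsection{The Augmented Lagrangian Method and Splitting Methods}

The augmented Lagrangian method is known to solve \eqref{eq:closest}. This was shown for quadratic programs in \cite{CG} and under regularity assumptions in \cite{DZ}. The closest general result is that of Andrews, Carpentier and Taylor \cite{ACT}, which needs no multiplier. With a constant penalty, their violation vector is within $O(1/\sqrt t)$ of the least one after $t$ outer iterations. Each outer iteration solves a non-separable program, with errors that must tend to zero.

For affine $\bG$ and constant $\alpha_t$, Algorithm~\ref{alg} is a form of the primal-dual hybrid gradient method \cite{CP,Condat}. For that method with linear equations, Malitsky \cite{Mal} proves that the averages solve the closest feasible program, and that the iterates do so when it has a multiplier. Infeasibility detection is studied in \cite{ADLL,JMV}. Ryu, Liu and Yin \cite{RLY} prove Ces\`aro convergence of objective values for Douglas--Rachford splitting without a dual solution. These analyses use linear constraints or a fixed nonexpansive operator. They do not apply to Algorithm~\ref{alg} when $\bG$ is nonlinear or $\alpha_t$ grows.

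\subsection{New Results}

The behavior of Algorithm~\ref{alg} is governed by
\[
\kappa=\tfrac12\bv\T\Lg .
\]
This number is positive exactly when some constraint with $L_{g_k}>0$ has to be relaxed. In every case we prove that $\rho(\bar\bx_t)\to0$, $\|[\bH(\bar\bx_t)]_+\|=O(1/\sqrt t)$ and $\|\bQ_t/t-\bv\|=O(1/\sqrt t)$. The remaining results are as follows.

\begin{center}\small
\begin{tabular}{l|l|l|l}
Regime & $\alpha_t$ & $[F(\bar\bx_t)-F^*]_+$ & Unaveraged iterates\\\hline
Rule \eqref{eq:constant} & constant & $O(1/t)$ & $\rho(\bx_t)\to0$, $\|[\bH(\bx_t)]_+\|=O(1/\sqrt t)$\\
Rule \eqref{eq:increasing}, $\kappa=0$ & $O(\sqrt t)$ & $O(1/\sqrt t)$ & $\rho(\bx_t)\to0$ in Ces\`aro mean\\
Rule \eqref{eq:increasing}, $\kappa>0$ & $\kappa t+O(\sqrt t)$ & $o(1)$, arbitrarily slow & $\rho(\bx_t)\to0$
\end{tabular}
\end{center}

In the last row the usual telescoping argument bounds the objective error only by the constant $\kappa R^2$. Theorem~\ref{thm:nonlinear} shows that the growth of $\alpha_t$ itself damps the iterates, so that they converge without averaging. Theorem~\ref{thm:slow} shows that the output has no rate.

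In the first row, Theorem~\ref{thm:linear} attains the violation rate of \cite{ACT} with one parallel step in place of each outer iteration. It rests on an energy that never increases (Lemma~\ref{lm:energy}). For affine constraints, monotonicity of the residual is a classical consequence of nonexpansiveness and a standard route to last-iterate rates \cite{HY}. The contribution here concerns nonlinear, non-smooth constraints, where the monotonicity comes from the form of the queue update.

\section{Preliminaries and Basic Analysis}

This section derives a drift-plus-penalty bound for the queues after their linear growth is subtracted. Everything in it holds under either parameter rule.

\subsection{Preliminaries}

The vector $[\bv]_+$ belongs to the set that defines $\bv$, so $\bv\ge\bo$. Also $\|\bv\|\le C$, and hence $\|\bH\|\le2C$. The projection inequality for $\bv$ gives
\begin{equation}\label{eq:proj}
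\bv\T\bH(\bx)\ge0\qquad\text{for all }\bx\in\cX .
\end{equation}

\begin{Def}[Sensitivity Modulus]
For $r\ge0$, let $\omega(r)=F^*-\min\{F(\bx):\bx\in\cX,\ \|[\bH(\bx)]_+\|\le r\}$.
\end{Def}

The function $\omega$ is concave and nondecreasing, with $\omega(0)=0$. By compactness, $\omega(r)\to0$ as $r\to0$. Compactness also gives $\rho(\by_t)\to0$ for any sequence in $\cX$ with $[\bH(\by_t)]_+\to\bo$ and $\limsup F(\by_t)\le F^*$.

We abbreviate
\[
\bG_t=\bG(\bx_t),\quad\bH_t=\bH(\bx_t),\quad\rho_t=\rho(\bx_t),\quad\bd_t=\bx_t-\bx_{t-1},\quad\be_t=\bG_t-\bG_{t-1}.
\]
The letter $K$ denotes a constant that may change from line to line. It depends only on $\alpha_0,\beta,L_f,\|\Lg\|,R,C$ and $\Omega$.

\subsection{Properties of the Shifted Queue Vector and the Drift}

Define
\[
\bU_t=\bQ_t-t\bv,\qquad\bmu_t=\blam_t-(t+1)\bv=\bU_t+\bH_{t-1},\qquad\bw_t=\bU_{t+1}-\bU_t .
\]
Let $\br_t=\bw_t-\bH_t=\bQ_{t+1}-\bQ_t-\bG_t$, and let $D=\frac32C\|\Lg\|$.

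\begin{Lem}\label{lm:queue}
For all $t\ge0$:
\begin{enumerate}
\item $\bQ_t\ge\bo$, $\blam_t\ge\bo$ and $|\bQ_{t+1}-\bQ_t|\le|\bG_t|$.
\item $\br_t\ge\bo$, and $r_{t,k}>0$ implies $\lambda_{t+1,k}=0$. Hence $\blam_{t+1}\T\br_t=0$, $\bmu_{t+1}\T\br_t\le0$ and $\bv\T\bw_t\ge0$.
\item $\|\blam_{t+1}-\blam_t\|\le3C$ and $0\le\alpha_{t+1}-\alpha_t\le D$.
\end{enumerate}
\end{Lem}

\begin{proof}
We have $\bQ_0\ge\bo$ and $\blam_0=[\bG_{-1}]_+$. If $\bQ_t\ge\bo$, then $\bQ_{t+1}\ge|\bG_t|$, and $\bQ_{t+1}-\bQ_t=\max\{-\bG_t-\bQ_t,\bG_t\}$ lies between $\bG_t$ and $|\bG_t|$. Part 1 follows by induction.

The queue update gives $\br_t\ge\bo$. If $r_{t,k}>0$, then $Q_{t+1,k}=-G_k(\bx_t)$, that is, $\lambda_{t+1,k}=0$. The rest of part 2 follows from $\bv\ge\bo$ and \eqref{eq:proj}. Part 3 follows from $\blam_{t+1}-\blam_t=\bQ_{t+1}-\bQ_t+\be_t$.
\end{proof}

For $\bnu\in\mathbb R^m$, define the Lyapunov function
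\[
Y_t(\bnu)=\tfrac12\|\bU_t-\bnu\|^2+2C^2-\tfrac12\|\bH_{t-1}\|^2\ \ge\ \tfrac12\|\bU_t-\bnu\|^2 .
\]
Since $\bo\le\bU_0=[-\bG_{-1}]_+\le|\bH_{-1}|$, we have $Y_0(\bo)\le2C^2$.

\begin{Lem}\label{lm:drift}
For all $t\ge0$ and $\bnu\in\mathbb R^m$,
\[
Y_{t+1}(\bnu)-Y_t(\bnu)+\bnu\T\bw_t+\tfrac12\|\bw_t\|^2\le\bmu_t\T\bH_t+\tfrac12\|\be_t\|^2 .
\]
\end{Lem}

\begin{proof}
The left side does not depend on $\bnu$, so take $\bnu=\bo$. We have
\[
\tfrac12\|\bU_{t+1}\|^2-\tfrac12\|\bU_t\|^2+\tfrac12\|\bw_t\|^2=\bU_{t+1}\T(\bH_t+\br_t)\overset{(a)}{\le}(\bU_{t+1}-\br_t)\T\bH_t=(\bmu_t+\be_t)\T\bH_t,
\]
where (a) is the inequality $\bmu_{t+1}\T\br_t\le0$. Now substitute $2\be_t\T\bH_t=\|\bH_t\|^2-\|\bH_{t-1}\|^2+\|\be_t\|^2$.
\end{proof}

\subsection{Properties from Duality without Attainment}

The next lemma replaces the missing multiplier. Its error term is small relative to the coefficient of $\rho^2$.

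\begin{Lem}\label{lm:approx}
For every $\delta>0$ and every sufficiently small $\gamma>0$, there is $\bnu\ge\bo$ such that
\[
F(\bx)-F^*+\bnu\T\bw+\tfrac12\|\bw\|^2\ge\gamma\big[\rho(\bx)^2-\delta\big]\qquad\text{for all }\bx\in\cX,\ \bw\ge\bH(\bx).
\]
\end{Lem}

\begin{proof}
By compactness there is $c>0$ such that $F-F^*\ge c(\rho^2-\delta/3)$ on the feasible set of \eqref{eq:closest}. The compact subset of $\cX$ on which $F-F^*\le c(\rho^2-2\delta/3)$ is therefore disjoint from that feasible set. So $\|[\bH]_+\|$ is bounded away from zero on it. Thus, for every sufficiently small $\theta\in(0,1)$,
\[
F-F^*+\tfrac1{2\theta}\|[\bH]_+\|^2\ge c(\rho^2-2\delta/3)\quad\text{on }\cX .
\]
Put $\gamma=\theta c$. Since $\cX$ is compact, the minimax theorem gives $\sup_{\bnu'\ge\bo}\min_{\cX}(F+\bH\T\bnu')=F^*$. Hence some $\bnu'\ge\bo$ satisfies
\[
F-F^*+\bH\T\bnu'\ge-\gamma\delta/3\quad\text{on }\cX .
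\]
Add the two displays with weights $\theta$ and $1-\theta$, and set $\bnu=(1-\theta)\bnu'$. The claim follows because $\bnu\T\bw\ge\bnu\T\bH(\bx)$ and $\|\bw\|\ge\|[\bH(\bx)]_+\|$.
\end{proof}

\subsection{An Upper Bound of the Shifted Drift-Plus-Penalty Expression}

The following lemma adapts the drift-plus-penalty bound of \cite{YN}. It differs in the shift and in the retained term $\frac12\|\bw_t\|^2$.

\begin{Lem}\label{lm:dpp}
Let $\bx^*\in\cX^*$ and $\bnu\in\mathbb R^m$. Put $P_t(\bnu)=F(\bx_t)-F^*+\bnu\T\bw_t+\frac12\|\bw_t\|^2$. For all $t\ge0$,
\begin{align}
F(\bx_t)-F^*+\blam_t\T\bH_t+\tfrac12\|\be_t\|^2&\le\alpha_t\big[\|\bx^*-\bx_{t-1}\|^2-\|\bx^*-\bx_t\|^2\big],\label{eq:primal}\\
P_t(\bnu)+Y_{t+1}(\bnu)-Y_t(\bnu)&\le\alpha_t\big[\|\bx^*-\bx_{t-1}\|^2-\|\bx^*-\bx_t\|^2\big].\label{eq:dpp}
\end{align}
Consequently, for all $t\ge1$,
\begin{equation}\label{eq:sum}
\sum_{\tau=0}^{t-1}P_\tau(\bnu)+\tfrac12\|\bU_t-\bnu\|^2\le Y_0(\bnu)+\alpha_{t-1}R^2 .
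\end{equation}
\end{Lem}

\begin{proof}
Let $\hat L$ be the function $F+\blam_t\T\bH$ with $f$ and each $g_k$ replaced by its tangent at $\bx_{t-1}$. Convexity, the descent lemma and the parameter rule give
\[
\hat L(\bx)\le F(\bx)+\blam_t\T\bH(\bx)\le\hat L(\bx)+(\alpha_t-\tfrac12\beta^2)\|\bx-\bx_{t-1}\|^2\quad\text{on }\cX .
\]
The point $\bx_t$ minimizes the $2\alpha_t$-strongly convex function $\hat L+\alpha_t\|\cdot-\bx_{t-1}\|^2$. Therefore
\[
\hat L(\bx_t)+\alpha_t\|\bd_t\|^2\le\hat L(\bx^*)+\alpha_t\big[\|\bx^*-\bx_{t-1}\|^2-\|\bx^*-\bx_t\|^2\big].
\]
Since $\hat L(\bx^*)\le F^*$ and $\|\be_t\|\le\beta\|\bd_t\|$, this proves \eqref{eq:primal}. By \eqref{eq:proj} we have $\blam_t\T\bH_t\ge\bmu_t\T\bH_t$, so Lemma~\ref{lm:drift} gives \eqref{eq:dpp}. Because $\alpha_t$ is nondecreasing, the right sides of \eqref{eq:dpp} at times $0,\dots,t-1$ sum to at most $\alpha_{t-1}R^2$. This gives \eqref{eq:sum}.
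\end{proof}

\section{Convergence Analysis of Algorithm \ref{alg}}

This section first bounds the running averages under both parameter rules. It then treats the two rules separately.

\begin{Thm}\label{thm:average}
Let $B^2=2\Omega+2R^2(\alpha_0+D)+4C^2$. Under either parameter rule, for all $t\ge1$:
\begin{enumerate}
\item $\|\bQ_t/t-\bv\|\le B/\sqrt t$ and $\|[\bH(\bar\bx_t)]_+\|\le B/\sqrt t$.
\item $-\omega(B/\sqrt t)\le F(\bar\bx_t)-F^*\le(\alpha_{t-1}R^2+2C^2)/t$.
\item $|\alpha_t-\kappa t|\le K\sqrt t$.
\end{enumerate}
In particular, $\rho(\bar\bx_t)\to0$ if $\kappa=0$.
\end{Thm}

\begin{proof}
Inequality \eqref{eq:sum} with $\bnu=\bo$ and Jensen's inequality give
\begin{equation}\label{eq:avg}
t\,[F(\bar\bx_t)-F^*]+\tfrac12\|\bU_t\|^2\le\alpha_{t-1}R^2+2C^2 .
\end{equation}
Since $\alpha_{t-1}\le\alpha_0+Dt$, we obtain $\|\bU_t\|\le B\sqrt t$. Moreover,
\[
t\,\bH(\bar\bx_t)\le\sum_{\tau<t}\bH_\tau\le\sum_{\tau<t}\bw_\tau=\bU_t-\bU_0\le\bU_t .
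\]
This proves part 1. Part 2 follows from \eqref{eq:avg} and the definition of $\omega$.

Part 3 is trivial under \eqref{eq:constant}. Under \eqref{eq:increasing}, it follows from $\frac12\blam_\tau\T\Lg=\kappa(\tau+1)+\frac12\bmu_\tau\T\Lg$ and $\|\bmu_\tau\|\le B\sqrt t+2C$ for $\tau\le t$.
\end{proof}

\subsection{Convex Programs with Linear $\mathbf g(\bx)$}

This subsection assumes rule \eqref{eq:constant} and proves that averaging is not needed for convergence. Put
\[
\sigma=\alpha-\tfrac12(\beta^2+L_f)>0,\qquad\Psi_t=\tilde f+\blam_t\T\bG,\qquad\bq_t=\nabla f(\bx_t)-\nabla f(\bx_{t-1}),
\]
and $\bu_t=\blam_{t+1}-\blam_t=\bv+\bw_t+\be_t$. Since $\mathbf g$ is linear, the optimality condition for $\bx_t$ reads
\begin{equation}\label{eq:vi}
\Psi_t(\bx_t)-\Psi_t(\bx)\le[\nabla f(\bx_{t-1})+2\alpha\bd_t]\T(\bx-\bx_t)\qquad\text{for all }\bx\in\cX .
\end{equation}
Define
\begin{align*}
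A_t&=\Psi_t(\bx_{t-1})-\Psi_t(\bx_t)-\nabla f(\bx_{t-1})\T\bd_t,\\
J_t&=\tfrac12\|\bQ_{t+1}-\bQ_t\|^2-\tfrac12\|\be_t\|^2=\tfrac12\|\bu_t\|^2-\bu_t\T\be_t,\\
E_t&=J_t-\tfrac12\|\bv\|^2+A_t-\alpha\|\bd_t\|^2 .
\end{align*}
Because $\Psi_{t+1}=\Psi_t+\bu_t\T\bG$, we have
\begin{equation}\label{eq:A}
A_{t+1}=\Psi_t(\bx_t)-\Psi_t(\bx_{t+1})-\bu_t\T\be_{t+1}-\nabla f(\bx_t)\T\bd_{t+1}.
\end{equation}

\begin{Lem}\label{lm:energy}
For all $t\ge0$,
\[
E_t\ge\tfrac12\|\bw_t\|^2+\sigma\|\bd_t\|^2\qquad\text{and}\qquad E_{t+1}\le E_t-\sigma\|\bd_{t+1}-\bd_t\|^2 .
\]
\end{Lem}

\begin{proof}
Taking $\bx=\bx_{t-1}$ in \eqref{eq:vi} gives $A_t\ge2\alpha\|\bd_t\|^2$. Also
\begin{equation}\label{eq:J}
J_t-\tfrac12\|\bv\|^2=\bv\T\bw_t+\tfrac12\|\bw_t\|^2-\tfrac12\|\be_t\|^2 .
\end{equation}
The first claim follows from $\bv\T\bw_t\ge0$ and $\|\be_t\|\le\beta\|\bd_t\|$.

For the second claim, put $\bs=\bd_{t+1}-\bd_t$ and $\by=\frac12(\bx_{t-1}+\bx_{t+1})=\bx_t+\frac12\bs$. Split the second difference of the constraints as $\be_{t+1}-\be_t=\bp+\bc$, where
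\[
\bp=2[\bG(\by)-\bG_t],\qquad\bc=\bG_{t+1}+\bG_{t-1}-2\bG(\by).
\]
Then $\|\bp\|\le\beta\|\bs\|$, and $\bc\ge\bo$ by convexity. We show that the primal step gains $\blam_t\T\bc$ and that the queue update loses at most this amount.

\emph{Primal step.} Convexity of $\tilde f$ gives $2\Psi_t(\by)\le\Psi_t(\bx_{t+1})+\Psi_t(\bx_{t-1})-\blam_t\T\bc$. Combining this with twice \eqref{eq:vi} at $\bx=\by$ yields
\[
\Psi_t(\bx_t)-\Psi_t(\bx_{t+1})\le A_t+\nabla f(\bx_{t-1})\T\bd_{t+1}+2\alpha\bd_t\T\bs-\blam_t\T\bc .
\]
The cocoercivity inequality $\|\bq_t\|^2\le L_f\bq_t\T\bd_t$ implies $-\bq_t\T\bd_{t+1}\le\frac14L_f\|\bs\|^2$. Also $2\bd_t\T\bs=\|\bd_{t+1}\|^2-\|\bd_t\|^2-\|\bs\|^2$. Substituting into \eqref{eq:A} gives
\begin{equation}\label{eq:Astep}
A_{t+1}-\alpha\|\bd_{t+1}\|^2\le A_t-\alpha\|\bd_t\|^2-(\alpha-\tfrac14L_f)\|\bs\|^2-\bu_t\T\be_{t+1}-\blam_t\T\bc .
\end{equation}

\emph{Queue update.} Define $\bz$ by $z_k=G_k(\bx_t)$ if $r_{t,k}=0$, and $z_k=0$ otherwise. We claim that, for every $k$,
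\begin{equation}\label{eq:z}
|Q_{t+2,k}-Q_{t+1,k}|\le|z_k+e_{t+1,k}|,\qquad z_ke_{t,k}=z_k(u_{t,k}-z_k),\qquad z_k\le\lambda_{t+1,k}.
\end{equation}
If $r_{t,k}=0$, then $z_k+e_{t+1,k}=G_k(\bx_{t+1})$, $u_{t,k}=z_k+e_{t,k}$ and $\lambda_{t+1,k}=Q_{t+1,k}+z_k$. So \eqref{eq:z} follows from part 1 of Lemma~\ref{lm:queue}.

If $r_{t,k}>0$, the last two statements are trivial, and $Q_{t+1,k}=-G_k(\bx_t)$. Therefore
\[
Q_{t+2,k}-Q_{t+1,k}=\max\{-e_{t+1,k},\ e_{t+1,k}-Q_{t+1,k}\},
\]
which lies between $-e_{t+1,k}$ and $|e_{t+1,k}|$. This proves \eqref{eq:z}.

It follows that
\begin{align*}
J_{t+1}-J_t-\bu_t\T\be_{t+1}
&\overset{(a)}{\le}\tfrac12\|\bz\|^2-\tfrac12\|\bu_t\|^2+\bz\T\be_t+(\bz-\bu_t)\T(\be_{t+1}-\be_t)\\
&\overset{(b)}{=}-\tfrac12\|\bz-\bu_t\|^2+(\bz-\bu_t)\T(\bp+\bc)\\
&\overset{(c)}{\le}\tfrac12\|\bp\|^2+\blam_t\T\bc .
\end{align*}
Here (a) uses $J_{t+1}\le\frac12\|\bz\|^2+\bz\T\be_{t+1}$, from the first statement in \eqref{eq:z}. Step (b) uses the second statement. Step (c) uses the third, in the form $\bz-\bu_t\le\blam_t$, together with $\bc\ge\bo$.

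Adding \eqref{eq:Astep} gives $E_{t+1}-E_t\le-(\alpha-\frac14L_f-\frac12\beta^2)\|\bs\|^2\le-\sigma\|\bs\|^2$.
\end{proof}

Without a multiplier, \eqref{eq:sum} does not show that the residuals are summable. The next lemma obtains their decay by comparing the motion of the queues with the motion of $\bx_t$, which is confined to a bounded set.

\begin{Lem}\label{lm:decay}
$E_t\le K/t$ for all $t\ge1$.
\end{Lem}

\begin{proof}
Let $\ell_t=F(\bx_{t-1})+\blam_t\T\bH_{t-1}$ and $h_t=\bv\T\bH_t\in[0,2C^2]$. We have
\[
\ell_{t+1}-\ell_t+A_t\overset{(a)}{\ge}\bu_t\T\bH_t\overset{(b)}{\ge}\bu_t\T\bw_t\ge\bv\T\bw_t+\tfrac12\|\bw_t\|^2-\tfrac12\|\be_t\|^2\overset{(c)}{\ge}E_t-A_t,
\]
where (a) follows from convexity of $f$, (b) from $\bu_t\T\br_t=-\blam_t\T\br_t\le0$, and (c) from \eqref{eq:J}. Thus $E_t\le\ell_{t+1}-\ell_t+2A_t$.

Next, \eqref{eq:A}, inequality \eqref{eq:vi} at $\bx=\bx_{t+1}$, and Lemma~\ref{lm:energy} give
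\[
A_{t+1}\le(2\alpha\bd_t-\bq_t)\T\bd_{t+1}-(\bv+\bw_t+\be_t)\T\be_{t+1}\le h_t-h_{t+1}+K\sqrt{E_t}\,\|\bd_{t+1}\| .
\]
Fix $T\ge1$ and put $\xi_T=TE_T$. Since $E_t$ is nonincreasing, summation gives
\begin{equation}\label{eq:block}
TE_{2T}\le\sum_{t=T+1}^{2T}E_t\le\ell_{2T+1}-\ell_{T+1}+2h_T+K\sqrt{E_T}\sum_{t=T+1}^{2T}\|\bd_t\| .
\end{equation}

By \eqref{eq:primal} and $\|\bu_{2T}\|\le3C$, we have $\ell_{2T+1}\le F^*+\alpha R^2+6C^2$. By \eqref{eq:proj}, Lemma~\ref{lm:queue} and $\|\bmu_{T+1}\|\le K\sqrt T$,
\[
\ell_{T+1}\ge F(\bx_T)+\bmu_{T+1}\T\bw_T\ge F^*-\Omega-K\sqrt{\xi_T}.
\]
Summation by parts and Lemma~\ref{lm:energy} give
\begin{align*}
\sum_{t=T+1}^{2T}\|\bd_t\|^2&=\bd_{2T}\T(\bx_{2T}-\bx_T)-\sum_{t=T+1}^{2T-1}(\bd_{t+1}-\bd_t)\T(\bx_t-\bx_T)\\
&\le R\sqrt{E_T/\sigma}+R\sqrt{TE_T/\sigma}\le K\sqrt{\xi_T}.
\end{align*}
By the Cauchy--Schwarz inequality, the last term of \eqref{eq:block} is at most $K\xi_T^{3/4}$. Hence $\xi_{2T}\le K(1+\xi_T^{3/4})$, which implies $\xi_{2T}\le\frac12\xi_T+K$.

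The descent lemma gives $A_0\le\Omega+\frac12L_fR^2+2C^2$, so $\xi_1\le E_0\le K$. Thus $\xi_{2^j}\le K$ for all $j$. Monotonicity of $E_t$ completes the proof.
\end{proof}

\begin{Thm}\label{thm:linear}
Let $\mathbf g$ be linear and use rule \eqref{eq:constant}. For all $t\ge1$:
\begin{enumerate}
\item $\|[\bH(\bx_t)]_+\|\le\|\bQ_{t+1}-\bQ_t-\bv\|\le K/\sqrt t$.
\item $-\omega(K/\sqrt t)\le F(\bx_t)-F^*\le K/\sqrt t+K\sqrt{\omega(B/\sqrt t)}$.
\end{enumerate}
In particular, $F(\bx_t)\to F^*$ and $\rho(\bx_t)\to0$.
\end{Thm}

\begin{proof}
Lemmas~\ref{lm:energy} and~\ref{lm:decay} give $\|\bw_t\|+\|\bd_t\|\le K/\sqrt t$. Since $\bH_t\le\bw_t$, part 1 and the lower bound in part 2 follow.

By \eqref{eq:primal} and \eqref{eq:proj}, $F(\bx_t)-F^*\le2\alpha R\|\bd_t\|-\bmu_t\T\bH_t$. By Lemma~\ref{lm:queue},
\[
-\bmu_t\T\bH_t=-\bmu_{t+1}\T\bH_t+(\bw_t+\be_t)\T\bH_t\le-\bmu_{t+1}\T\bw_t+2C\|\bw_t+\be_t\| .
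\]
Hence $F(\bx_t)-F^*\le K(1+\|\bU_t\|)/\sqrt t$. Finally, \eqref{eq:avg} and Theorem~\ref{thm:average} give $\|\bU_t\|^2\le2t\,\omega(B/\sqrt t)+K$.
\end{proof}

\subsection{Convex Programs with Possibly Non-linear $\mathbf g(\bx)$}

This subsection assumes rule \eqref{eq:increasing}. When $\kappa>0$, the objective enters step $t$ with a weight of order $1/t$. The method then resembles the slowly regularized schemes for hierarchical minimization of Cabot \cite{Cabot} and Solodov \cite{Solodov}. As in those works, we follow the distance to the solution set. Here the weights are generated by the queues, so the queues have to be controlled at the same time.

\begin{Thm}\label{thm:nonlinear}
Use rule \eqref{eq:increasing}.
\begin{enumerate}
\item If $\kappa>0$, then $\rho(\bx_t)\to0$, $\rho(\bar\bx_t)\to0$ and $\|\bQ_t-t\bv\|=o(\sqrt t)$.
\item If $\kappa>0$ and $\int_0^1\omega(r)\,dr/r<\infty$, then $\bx_t$ converges to a point of $\cX^*$. The integral is finite if \eqref{eq:closest} has a multiplier, or if $\cX$, $F$ and $\bG$ are semialgebraic.
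\item If $\kappa=0$, then $\frac1t\sum_{\tau<t}\rho(\bx_\tau)^2\to0$. If in addition \eqref{eq:closest} has a multiplier, then $\alpha_t$ is bounded and $\rho(\bx_t)\to0$.
\end{enumerate}
\end{Thm}

\begin{proof}
Fix $\delta>0$ and take $\gamma$ and $\bnu$ from Lemma~\ref{lm:approx}. Then $P_t(\bnu)\ge\gamma(\rho_t^2-\delta)$. Put $V_t=\alpha_t\rho_{t-1}^2+Y_t(\bnu)$. Apply \eqref{eq:dpp} with $\bx^*$ the projection of $\bx_{t-1}$ onto $\cX^*$. This gives
\begin{equation}\label{eq:V}
V_{t+1}-V_t\le(\alpha_{t+1}-\alpha_t-\gamma)\rho_t^2+\gamma\delta .
\end{equation}

\emph{Part 1.} Since $\kappa>0$, we have $D>0$. Choose $\gamma<D$ and put $\eta=\gamma/D\in(0,1)$. Lemma~\ref{lm:queue} gives $\gamma\ge\eta(\alpha_{t+1}-\alpha_t)$. Also $\rho_t^2\le V_{t+1}/\alpha_{t+1}$. Therefore
\[
\Big(\frac{\alpha_t}{\alpha_{t+1}}\Big)^{1-\eta}V_{t+1}\overset{(a)}{\le}\Big[1-(1-\eta)\frac{\alpha_{t+1}-\alpha_t}{\alpha_{t+1}}\Big]V_{t+1}\overset{(b)}{\le}V_t+\gamma\delta,
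\]
where (a) is Bernoulli's inequality and (b) follows from \eqref{eq:V}. Dividing by $\alpha_t^{1-\eta}$ and summing yields
\[
\alpha_t^{\eta-1}V_t\le\alpha_0^{\eta-1}V_0+\gamma\delta\sum_{\tau<t}\alpha_\tau^{\eta-1}.
\]
By Theorem~\ref{thm:average}, $\alpha_t/t\to\kappa$, so the last sum is $(1+o(1))\alpha_t^\eta/(\eta\kappa)$. Hence
\[
\limsup_{t\to\infty}\frac{V_t}{\alpha_t}\le\frac{\gamma\delta}{\eta\kappa}=\frac{D\delta}{\kappa}.
\]
Since $\bnu$ is fixed and $\alpha_t\to\infty$, this implies
\[
\limsup_{t\to\infty}\Big[\rho_{t-1}^2+\frac{\|\bU_t\|^2}{2\alpha_t}\Big]\le\frac{D\delta}{\kappa}.
\]
The left side does not depend on $\delta$, so it is zero. Convexity of $\rho$ then gives $\rho(\bar\bx_t)\to0$.

\emph{Part 2.} Let $\bx^*$ be a cluster point of $\bx_t$. It belongs to $\cX^*$ by part 1. Put $W_t=\|\bx_{t-1}-\bx^*\|^2+Y_t(\bo)/\alpha_t$. Part 1 gives $\liminf W_t=0$. Since $Y_t(\bo)\ge0$ and $\alpha_t$ is nondecreasing, \eqref{eq:dpp} gives
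\[
W_{t+1}\le W_t+[F^*-F(\bx_t)]/\alpha_t .
\]

Let $1\le s<t\le2s$. The mean $\by$ of $\bx_s,\dots,\bx_{t-1}$ satisfies $(t-s)\bH(\by)\le\bU_t-\bU_s$, and $\|\bU_t-\bU_s\|\le3B\sqrt s$. Jensen's inequality and concavity of $\omega$ give
\[
\sum_{\tau=s}^{t-1}[F^*-F(\bx_\tau)]\le(t-s)\,\omega\Big(\frac{3B\sqrt s}{t-s}\Big)\le s\,\omega\Big(\frac{3B}{\sqrt s}\Big).
\]
Summation by parts with the nonincreasing weights $1/\alpha_\tau$ shows that $W_t\le W_s+(s/\alpha_s)\,\omega(3B/\sqrt s)$.

For all large $s$ we have $s/\alpha_s\le2/\kappa$. Applying the last bound on successive dyadic blocks gives
\[
\sup_{t\ge s}W_t\le W_s+\frac2\kappa\sum_{j\ge0}\omega\Big(\frac{3B}{\sqrt{2^js}}\Big).
\]
By the integral condition, the series tends to zero as $s\to\infty$. Together with $\liminf W_s=0$, this gives $W_t\to0$.

A multiplier $\bnu$ gives $\omega(r)\le\|\bnu\|r$. For semialgebraic data, $\omega$ is a semialgebraic function that tends to zero at zero, so $\omega(r)=O(r^p)$ for some $p>0$. In both cases the integral is finite.

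\emph{Part 3.} Summing \eqref{eq:V} gives $\gamma\sum_{\tau<t}(\rho_\tau^2-\delta)\le V_0+\alpha_tR^2=o(t)$. Since $\delta$ is arbitrary, the first claim follows.

Now let $\bnu$ be a multiplier, so that $P_t(\bnu)\ge\frac12\|\bw_t\|^2$. By \eqref{eq:sum}, $\max_{\tau\le t}\|\bmu_\tau\|=O(\sqrt{\alpha_t})$. Since $\kappa=0$, we have $\blam_\tau\T\Lg=\bmu_\tau\T\Lg$. So \eqref{eq:increasing} gives $\alpha_t=O(\sqrt{\alpha_t})$, and $\alpha_t$ is bounded. By \eqref{eq:sum} again, $\sum_tP_t(\bnu)<\infty$. Thus $\bw_t\to\bo$ and $F(\bx_t)\to F^*$, which gives $\rho_t\to0$.
\end{proof}

Theorems~\ref{thm:average} and~\ref{thm:nonlinear} together show that $\rho(\bar\bx_t)\to0$ on every instance. The next theorem shows that there is no rate when $\kappa>0$, even if \eqref{eq:closest} has a unique solution and the multiplier zero.

\begin{Thm}\label{thm:slow}
Let $\phi(t)>0$ be any sequence that tends to zero. There is a program \eqref{eq:program} on $\cX=[0,1]^3$, with a quadratic objective and one separable constraint, on which Algorithm~\ref{alg} with rule \eqref{eq:increasing} and $\bx_{-1}=(1,1,0)$ satisfies
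\[
F(\bar\bx_t)-F^*>\phi(t)\qquad\text{for infinitely many }t .
\]
The constants in Assumption~\ref{as:basic} do not depend on $\phi$.
\end{Thm}

\begin{proof}
\emph{The program.} Let $b_j=4^{-j}$ and $c_j=b_j/N_j$, where $N_0=1$. For $j\ge1$, choose the integer $N_j$ so large that
\[
N_j\ge10/c_{j-1}\qquad\text{and}\qquad\phi(20N_j)\le\tfrac12(b_j/160)^2 .
\]
Then $c_j$ decreases from $1$ to $0$, and $N_j\to\infty$. Let $\varphi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $c_j$ on $[b_{j+1},b_j]$, and has slope $1$ on $[1,\infty)$. It is convex and $1$-Lipschitz, and $\partial\varphi(0)=\{0\}$. For $\bx=(y,z,\zeta)$, take
\[
f=\tfrac12(z-y)^2,\qquad\tilde f=0,\qquad g_1=1+\tfrac12\zeta^2,\qquad\tilde g_1=\varphi(y),
\]
with $L_f=2$, $L_{g_1}=1$ and $\beta^2=2$. Then $v=1$, $\kappa=\frac12$, $\cX^*=\{\bo\}$ and $F^*=0$.

\emph{The iteration.} We have $\zeta_t=0$ and $G_1(\bx_t)\in[1,2]$ for all $t$. Hence $\lambda_t\ge t+1$ and $\lambda_{t+1}-\lambda_t=2G_1(\bx_t)-G_1(\bx_{t-1})\ge0$. So $2\alpha_t=4+\lambda_t$. Put $\epsilon_t=z_t-y_t$. If the box is ignored, the primal step is
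\[
z_t=z_{t-1}-\frac{\epsilon_{t-1}}{2\alpha_t},\qquad y_t=y_{t-1}+\frac{\epsilon_{t-1}}{2\alpha_t}-\frac{\lambda_t}{2\alpha_t}p_t,\qquad p_t\in\partial\varphi(y_t).
\]
By induction, $0<y_t\le z_t\le z_{t-1}\le1$. Indeed, $y_t\le z_t$ follows from $p_t\ge0$ and $\alpha_t\ge1$. If $y_t\le0$, then $p_t=0$ and $y_t\ge y_{t-1}>0$, which is impossible. So these are the actual iterates. The positive sequence $\Sigma_t=y_t+z_t$ satisfies
\begin{equation}\label{eq:Sigma}
\Sigma_{-1}=2,\qquad p_t/5\le\Sigma_{t-1}-\Sigma_t\le p_t .
\end{equation}

\emph{The lower bound.} Fix $j\ge1$ and write $b=b_j$, $N=N_j$ and $T=20N$. Suppose that
\begin{equation}\label{eq:contra}
\sum_{t=0}^{T-1}\epsilon_t\le Nb/8 .
\end{equation}
If $y_t\ge b$, then $\Sigma_t\ge2b$. Otherwise $p_t\le b/N$. So \eqref{eq:Sigma} gives $\Sigma_t\ge2b-(t+1)b/N$ by induction. In particular, $z_{N-1}\ge b/2$. For $t\ge N$ we have $2\alpha_t\ge N$, so by \eqref{eq:contra} the sequence $z_t$ loses at most another $b/8$ before time $T$. Thus $z_t\ge3b/8$ for all $t<T$.

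Divide the times $0\le t<T$ into three classes.
\begin{itemize}
\item At most $N$ times have $\epsilon_t\ge b/8$, by \eqref{eq:contra}.
\item At most $10/c_{j-1}\le N$ times have $y_t>b$, since each lowers $\Sigma_t$ by at least $c_{j-1}/5$.
\item Every other time has $b/4<y_t\le b$ and $\Sigma_t<3b$, and lowers $\Sigma_t$ by at least $b/(5N)$. There are at most $15N+1$ such times.
\end{itemize}
The total is less than $T$, a contradiction. So \eqref{eq:contra} fails, and $\bar z_T-\bar y_T>b/160$. Therefore $F(\bar\bx_T)>\frac12(b/160)^2\ge\phi(T)$.
\end{proof}

Changing the averaging weights cannot give a uniform polynomial rate. Fix $T\ge2$. On $[0,1]^2$, take $f=y/(2\ln(T+1))$ and $g_1=1+\frac12\zeta^2$, with $\beta=L_{g_1}=1$ and $L_f=0$. Start at $(y,\zeta)=(1,0)$. Then $2\alpha_t=t+2$, so $y_t\ge\frac12$ for all $t<T$. Every convex combination of these iterates has objective error at least $1/(4\ln(T+1))$.

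A restart does give a polynomial rate, because the queues estimate $\bv$.

\begin{Cor}\label{cor:restart}
Run Algorithm~\ref{alg} with rule \eqref{eq:increasing} for $T$ iterations, and set $\hat\bv=\bQ_T/T+(B/\sqrt T)\mathbf 1$. Then run it afresh for $T$ iterations with the constraints $\bG-\hat\bv\le\bo$. The output $\hat\bx$ satisfies
\[
F(\hat\bx)\le F^*+O(1/\sqrt T),\qquad G_k(\hat\bx)\le v_k+O(1/\sqrt T)\quad\text{for all }k .
\]
The implied constants depend only on $m$ and the constants in Assumption~\ref{as:basic}.
\end{Cor}

\begin{proof}
By Theorem~\ref{thm:average}, $\bv\le\hat\bv\le\bv+(2B/\sqrt T)\mathbf 1$. So the second program is feasible, has $\kappa=0$, and has optimal value at most $F^*$. Its constraint map is bounded by $2C+2B\sqrt m$, uniformly in $T$. Apply Theorem~\ref{thm:average} to it.
\end{proof}

\section{Examples: Minimum Variance Portfolios with Conflicting Norm Constraints}\label{sec:portfolio}

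As in \cite{YN}, let $F(\bx)=\bx\T\mathbf M\bx$ and $G_1(\bx)=1-\sum_ix_i$. Assume that $\mathbf M$ is positive definite.

\subsection{The $l_2$ Norm Constraint}

Let $\cX=[0,1]^n$ and $G_2=g_2=\|\bx\|^2-b$, with $0<b<1/n$. Among vectors with sum $s$, the norm is least at $(s/n)\mathbf 1$. So $\bv=(1-s,\ s^2/n-b)$, where $s\in(\sqrt{nb},1)$ minimizes $[1-s]_+^2+[s^2/n-b]_+^2$.

The only feasible point of \eqref{eq:closest} is $(s/n)\mathbf 1$. Both constraint gradients there are parallel to $\mathbf 1$, so no multiplier exists unless $\mathbf M\mathbf 1$ is parallel to $\mathbf 1$. With $\Lg=[0,2]\T$ we have $\kappa=v_2>0$. Thus $\alpha_t$ grows linearly, and by Theorem~\ref{thm:nonlinear} the iterates converge to the equally weighted portfolio $(s/n)\mathbf 1$.

\subsection{The $l_1$ Norm Constraint}

Let $\cX=\mathbb R^n$ and $G_2=\tilde g_2=\|\bx\|_1-b$, with $0<b<1$, and use rule \eqref{eq:constant}. We have $G_1+G_2\ge1-b$, with equality exactly when $\bx\ge\bo$. So $\bv=\frac{1-b}2(1,1)$, and \eqref{eq:closest} becomes
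\[
\min\ \bx\T\mathbf M\bx\quad\text{s.t.}\quad\bx\ge\bo,\quad\sum_ix_i=\frac{1+b}2 .
\]

The domain is unbounded, but the run is bounded. To see this, write the $l_1$ constraint in \eqref{eq:closest} as finitely many linear constraints. Adding their multipliers gives a multiplier $\bnu$ of \eqref{eq:closest}. Inequality \eqref{eq:dpp}, in which the constant $2C^2$ cancels, does not use compactness. It shows that
\[
\alpha\|\bx_{t-1}-\bx^*\|^2+\tfrac12\|\bU_t-\bnu\|^2-\tfrac12\|\bH_{t-1}\|^2
\]
is nonincreasing. Since $\|\bH_{t-1}\|\le\|\bH(\bx^*)\|+\beta\|\bx_{t-1}-\bx^*\|$ and $2\alpha>\beta^2$, the iterates are bounded.

We may therefore replace $\cX$ by a large box without changing the run, $\bv$ or $\cX^*$. By Theorem~\ref{thm:linear}, $\bx_t$ converges to $(1+b)/2$ times the minimum variance portfolio without short sales. For the value $b=3/500$ printed in \cite{YN}, the limit invests $50.3\%$ of the budget.

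\section{Conclusion}

Over a compact domain, the output of the primal-dual parallel method of \cite{YN} approaches the solutions of the closest feasible program on every instance. Under the constant parameter rule, a monotone energy extends this to the unaveraged iterates and gives a violation rate that involves no multiplier. Under the queue-dependent rule, a conflict involving a curved smooth constraint makes the proximal parameter grow linearly. The unaveraged iterates then approach the solution set, but the output can be arbitrarily slow unless the method is restarted.

One case is only partly settled. Under the queue-dependent rule, when $\kappa=0$ and no multiplier exists, the output converges, but convergence of the unaveraged iterates is proved here only in Ces\`aro mean.

\end{document}
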